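# On the trade-off between memory and kernel column computations in SVM training

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Decomposition methods for Support Vector Machines (SVM) keep columns of the Hessian matrix in a cache, because computing them dominates the training time. We study the worst-case price of not having the memory for this cache, when the Hessian is accessed by whole columns. The benchmark is the hybrid method that adds a most violating pair to the cache and minimizes exactly over all cached variables. If it computes $s$ columns, then in exact arithmetic $O(s^2)$ columns suffice without a cache.

We prove that no algorithm can avoid this quadratic loss. For large $s$ and $s^5\le l\le 2^{\sqrt s}$, we construct problems with $l$ examples that the hybrid method solves with at most $s$ columns. On these problems, every randomized algorithm that stores $cs$ columns and $csl$ further bits, for a small constant $c$, needs $\Omega(s^2)$ columns even to attain half of the optimal value. The entries of the problems have $O(s^3)$ bits. For entries of $O(\log l)$ bits and $M\le csl$ further bits of memory, we obtain the bound $\Omega(s^2l/(M+l))$. The bounds need no assumption on running time, adaptivity or the way the memory is used.

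**Keywords.** Support Vector Machines, caching technique, hybrid decomposition, most violating pair, time–memory trade-off, lower bounds.

## 1 Introduction

Training an SVM on $l$ examples with labels $y_i\in\{-1,1\}$ amounts to solving

$$
\min_\alpha\ f(\alpha)=\tfrac12\alpha^TQ\alpha-e^T\alpha\qquad\text{s.t.}\quad y^T\alpha=0,\quad 0\le\alpha\le Ce. \tag{1}
$$

Here $e$ is the vector of ones, $C>0$, and $Q$ is the positive semidefinite matrix of kernel values multiplied by the labels. We write $f^*$ for the optimal value.

When $Q$ is too large to be stored, a decomposition method changes a few variables at a time and computes their columns in order to update the gradient. Since the same columns are needed repeatedly, solvers keep some of them in a cache [10]. Glasmachers and Igel [9] and Lucidi, Palagi, Risi and Sciandrone [14] designed convergent hybrid methods whose working sets favour cached columns. Their purpose is to compute as few columns as the available memory permits.

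How few this can be is not answered by convergence theorems, or by iteration bounds such as those of [13]. The published evidence is mostly experimental. Replacement policies are compared in [12], and in [18] the training time stops improving once the cache holds all the support vectors. Such experiments leave open whether a large cache is necessary. Another selection rule, or a compressed representation of the columns, might give the same saving with far less memory.

The published lower bounds that we know do not settle this point. The bounds on kernel evaluations in [5] and [8] allow unlimited memory, so they do not measure recomputation. The bounds in [1] concern data streams. The memory–query trade-offs in [15], [3], [6] and [16] concern general convex functions given by a first-order oracle.

In this work we show that a large memory is necessary in the worst case, for all algorithms that access $Q$ by whole columns. Suppose that the hybrid method with an unlimited cache computes at most $s$ columns. An elementary simulation, in exact arithmetic, reproduces its iterates with a cache of $m\le s$ columns and $s+O((s-m)^2)$ column computations.

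Our main result, Theorem 1, is a converse for large $s$ and $s^5\le l\le 2^{\sqrt s}$. Consider any algorithm with $m\le cs$ cached columns and $M\le csl$ further bits, where $c$ is a small absolute constant. To attain $f(\alpha)\le f^*/2$ on all such problems, it needs

- $\Omega(s^2l/(M+l))$ columns, even if the entries of $Q$ have $O(\log l)$ bits;
- $\Omega(s^2)$ columns, if the entries may have $O(s^3)$ bits.

On the problems behind the second bound the cost is $\Theta(s^2)$ for memory between order $l\log l$ and $csl$ bits. It falls to at most $s$ with $O(sl\log l)$ bits.

The proof borrows several ideas. Cutting a computation into blocks goes back to [4]. A random matrix that must be learned again for each block of sequentially revealed vectors is the scheme of [15], refined to single vectors in [6]. We analyze a block by the information method of [2] for set disjointness, in an asymmetric setting like that of [17]. Geometrically decreasing weights are used to embed a circuit in a quadratic program in [7].

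Section 2 describes the hybrid method and its simulation. Section 3 defines the algorithms covered by the lower bound, and Section 4 constructs the hard problems. Section 5 contains the analysis, and Section 6 discusses its limits.

## 2 The Fully Cached (FC) Algorithm

For a feasible point $\alpha$ let

$$
R(\alpha)=\{i:\alpha_i<C,\ y_i=1\}\cup\{i:\alpha_i>0,\ y_i=-1\},
$$

and let $S(\alpha)$ be defined in the same way with the labels exchanged. The optimality conditions take the following form [11].

**Proposition 1.** *A feasible $\alpha$ solves (1) if and only if*

$$
\max_{i\in R(\alpha)}-y_i\nabla f(\alpha)_i\ \le\ \min_{j\in S(\alpha)}-y_j\nabla f(\alpha)_j. \tag{2}
$$

When (2) fails, indices attaining its two sides form a *most violating pair*.

> **Algorithm FC**
>
> **Initialization.** Set $\alpha=0$ and $W=\emptyset$.
>
> **While** (2) fails
>
> 1. Select a most violating pair $i,j$, breaking ties by the smallest index.
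> 2. Add $i,j$ to $W$, and compute and cache their columns if they are new.
> 3. Let $\alpha$ be the least-norm minimizer of $f$ over the feasible points that vanish outside $W$.
>
> **end while**
>
> **Return** $\alpha$.

After Step 3 no violating pair lies inside $W$. Hence $W$ grows at every iteration, and FC stops at a solution.

Algorithm FC is Algorithm H2 of [14] with all cached columns in the working set, except that H2 first tests whether the step on the pair ends strictly inside the box. On the problems constructed below this test always succeeds, so the two algorithms coincide there.

**Proposition 2.** *Suppose that FC computes $s$ columns, and let $0\le m\le s$. In exact real arithmetic its iterates can be generated with $m$ cached columns, $O(l+s^2)$ further numbers, and at most $s+(s-m)(s-m+1)/2$ column computations.*

**Proof.** Compute each column when its index enters $W$. Keep the first $m$ columns and the submatrix $Q_{WW}$, which suffices for Step 3. After Step 3, accumulate $\nabla f(\alpha)=\sum_{i\in W}\alpha_iQ_i-e$ one column at a time. This recomputes $\max\{0,|W|-m\}$ columns. Since $|W|$ increases strictly, summing gives the bound. ∎

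## 3 A general algorithm model with bounded memory

The lower bound applies to every algorithm of the following form, which we call an *$(m,M)$-algorithm*.

> **Algorithm Model BM**
>
> **Data.** $l$, $y$, $C$, the diagonal of $Q$, and a random seed.
>
> **Initialization.** An empty cache and a string of $M$ zero bits.
>
> **While** (the algorithm chooses to continue)
>
> 1. Choose an index $i$ and request the column $Q_i$.
> 2. Rewrite the string.
> 3. Among the cached columns and $Q_i$, keep at most $m$, with their indices.
>
> **end while**
>
> **Return** a vector $\alpha$.

Each choice, including the output, is an arbitrary function of the data, the string, the cache and the number of requests made. In Steps 2 and 3 it may also depend on $i$ and $Q_i$. Only requests are counted. The data, the output and the computation between requests are not charged to memory.

The model thus allows any working set rule and any replacement policy. The string may hold gradients, momentum terms, low-rank factors or sketches, in any encoding.

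## 4 Two families of hard problems

We construct two random families, $\mathcal A$ and $\mathcal B$. In both, the solution is carried by a pair of variables hidden at the end of a chain of *keys*. The column of each key lists many candidates for the next key. To recognize the right one, an algorithm needs the products of a direction $d_t$ with rows of a matrix $A$, which is spread over $\Theta(s)$ other columns. Algorithm FC obtains these products from its cache, as part of the gradient.

From now on $s^5\le l\le 2^{\sqrt s}$, and

$$
C=l^3,\qquad k=\lfloor s/9\rfloor,\qquad \lambda=\lceil\log_2l\rceil .
$$

We assume that $s$ is large. Asymptotic notation refers to $s\to\infty$, uniformly in $l$.

**Directions.** For $\mathcal A$, set $\kappa=0$ and $u_1=\dots=u_k=0$. Draw $d_1,\dots,d_k$ independently and uniformly from $\{-1,1\}^k$.

For $\mathcal B$, set $\kappa=k$ and $u_1=0$. Draw the *offsets* $u_2,\dots,u_k$ independently and uniformly from $\{0,\dots,2^k-1\}$. Let $d_t$ consist of the $k$ binary digits of $u_1+\dots+u_{t-1}$ modulo $2^k$, with $0$ written as $-1$.

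In both cases put

$$
\theta=2^{-2\kappa-10\lambda},\qquad B_t=\theta\,(2^{\kappa+1}t+u_t)\le \theta\,2^\kappa(2k+1)\le l^{-9}. \tag{3}
$$

**A network that produces the directions.** We use units $v_i=\max\{0,\ell_i\}$, $i=1,\dots,r$, arranged in $h$ layers. Unit $i$ lies in layer $h(i)$, and $\ell_i$ is a linear form in two inputs $w_0,z$ and the units of earlier layers. We describe the network for $w_0=1$. In general its constants are multiplied by $w_0$, so that it is positively homogeneous.

Two units give the function

$$
\operatorname{st}(x)=2\max\{0,x+\tfrac34\}-2\max\{0,x+\tfrac14\},
$$

which equals $0$ for $x\le-\frac34$ and $1$ for $x\ge-\frac14$.

For $\mathcal A$ the output vector is

$$
d_1+\sum_{t=1}^{k-1}(d_{t+1}-d_t)\operatorname{st}(z-t-1).
$$

For $0\le t<k$ it equals $d_{t+1}$ whenever $|z-t-1|\le\frac14$.

For $\mathcal B$ compute, for $i=2k+11\lambda-1,\dots,0$,

$$
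x_i=\operatorname{st}\Big(\frac z{2\theta}-\sum_{i'>i}2^{i'}x_{i'}-2^i\Big),
$$

and let the output vector be $(2x_i-1)_{0\le i<k}$. If $z/(2\theta)$ is within $\frac14$ of an integer in $[0,2^{2k+11\lambda})$, then the $x_i$ are the binary digits of that integer.

In both cases the last layer consists of $2k$ *output units* $v^+,v^-\in\mathbb R^k$, the positive and negative parts of the output vector. We have $r\le7k$, with $h=2$ for $\mathcal A$ and $h=O(s)$ for $\mathcal B$. The absolute values of all the coefficients of the forms $\ell_i$ sum to at most $\Lambda=\theta^{-2}$. Put

$$
X=(2\Lambda)^h,\qquad \omega=X^{-10},\qquad \eta=\omega^{3h}.
$$

**Keys and lists.** Let $n=l-r-2$, so that $n\ge l/2$. Draw the following objects independently of each other and of the directions and offsets:

- an $n\times k$ matrix $A$ of independent standard Gaussian entries, with rows $a_j$;
- independent uniform keys $J_1,\dots,J_{k+1}\in\{1,\dots,n\}$;
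- sets $U_1,\dots,U_k\subseteq\{1,\dots,n\}$, each containing each index independently with probability $n^{-3/4}$.

Set $J_0=0$. The $t$-th list is

$$
L_t=\{(j,\lfloor a_j^Td_t\rfloor):j\in U_t\}\ \cup\ \{(J_t,\lfloor a_{J_t}^Td_t+4\rfloor)\}.
$$

Let $\bar a_j$ be $a_j$ with its entries truncated to $[-\lambda,\lambda]$ and rounded to multiples of $2^{-\lambda}$.

Let $\mathcal G$ be the event that the sets $\{J_1\},\dots,\{J_{k+1}\},U_1,\dots,U_k$ are pairwise disjoint and no entry of $A$ is truncated. Its complement has probability $O(k^2n^{-1/2}+nk\exp(-\lambda^2/2))=o(1)$.

**The objective.** The variables are $p=(w,v)$, where $w=(w_0,\dots,w_n)$ and $v=(v_1,\dots,v_r)$. With $z=\sum_jw_j$, define

$$
\begin{aligned}
q_0&=\|w\|^2+n^{-2}z^2-(2+n^{-2})\,w_{J_k}w_{J_{k+1}},\\
q_1&=\sum_{i=1}^r\omega^{h(i)}\big(v_i-\ell_i(w_0,z,v)\big)^2,\\
q_2&=2\eta\sum_{j=1}^nw_j\,\bar a_j^T(v^+-v^-)-2\sum_{t=1}^k\ \sum_{(j,b)\in L_t}(B_t+\eta b)\,w_{J_{t-1}}w_j,\\
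F(p)&=\tfrac12(q_0+q_1+q_2)-z-\eta\sum_iv_i .
\end{aligned}
$$

Write $F(p)=\frac12p^T\tilde Qp-\gamma^Tp$, where each $\gamma_i$ is $1$ or $\eta$.

The SVM problem has one negative example, with index 1, whose row and column of $Q$ are zero. It has one positive example for each component of $p$, starting with $w_0$. For these examples set

$$
\alpha_i=\gamma_ip_i,\qquad Q_{ij}=2\tilde Q_{ij}/(\gamma_i\gamma_j).
$$

The equality constraint reads $\alpha_1=\gamma^Tp$, and under it $f(\alpha)=2F(p)$.

The families $\mathcal A$ and $\mathcal B$ consist of the problems obtained on $\mathcal G$. Their entries are rationals of $O(\log l)$ and $O(s^3)$ bits, respectively. The diagonal of $Q$ is determined by the network.

## 5 Complexity analysis

We first show that these problems are convex and that FC solves them with few columns. Let $w'$ denote $w$ without the components $J_k$ and $J_{k+1}$.

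**Proposition 3.** *On $\mathcal G$ the matrix $\tilde Q$ is positive definite. If $p\ge0$ and $F(p)\le0$, then:*

*(a) $\|w\|_1=O(n^2)$, $\|w'\|=O(n)$ and $\eta\|v\|_1=o(1)$;*

*(b) $\partial q_1/\partial w_j=O(X^{-4})$ for all $j$, and the terms of $F$ that carry the factor $\eta$ contribute $O(\omega^{h+1})$ to each partial derivative.*

**Proof.** Let $p$ be any real vector and let $\sigma=w_{J_k}+w_{J_{k+1}}$. From $z^2\ge\sigma^2/2-n\|w'\|^2$ and $w_{J_k}w_{J_{k+1}}\le\sigma^2/4$ we get

$$
q_0\ge\tfrac12\|w'\|^2+(w_{J_k}-w_{J_{k+1}})^2+\frac{\sigma^2}{4n^2},
\qquad\text{hence}\qquad \|w\|_1\le3n\sqrt{q_0}. \tag{4}
$$

Put $\|p\|_*=\sqrt{q_0+q_1}$ and $\rho_i=v_i-\ell_i$. Induction on the layers gives

$$
\|v\|_\infty\le X\max\{\|w\|_1,\|\rho\|_\infty\}\le X\omega^{-h/2}\|p\|_*,
\qquad\text{hence}\qquad \eta\|v\|_1\le\omega^{2h}\|p\|_*. \tag{5}
$$

All list values are $O(k\lambda)$. By (3)–(5),

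$$
|q_2|\le2\lambda\eta\|w\|_1\|v\|_1+4l^{-9}\|w\|_1^2\le\tfrac12\|p\|_*^2 ,
$$

so $\tilde Q$ is positive definite.

If $F(p)\le0$, then $\frac14\|p\|_*^2\le\gamma^Tp\le4n\|p\|_*$, so $\|p\|_*\le16n$. Now (4) and (5) give (a).

For (b), we have $|\partial q_1/\partial w_j|\le2\Lambda\sqrt{\omega q_1}=O(X^{-4})$. The terms with factor $\eta$ contribute $O(\eta k\lambda(1+\|p\|_1))$, which is $O(\omega^{h+1})$ by (5) and $h\ge2$. ∎

**Proposition 4.** *On every problem of $\mathcal A$ or $\mathcal B$, FC computes at most $s$ columns, and $f^*=-\frac43n^2+o(1)$. If $\alpha$ is feasible and $f(\alpha)\le f^*/2$, then the largest component of $w$ has index $J_k$ or $J_{k+1}$.*

**Proof.** By Proposition 3(a), the bound $C$ is not reached when $f\le0$. Call $-\gamma_i^{-1}\partial F/\partial p_i$ the *violation* of $p_i$. For a positive example, $-y_i\nabla f_i$ equals $-1$ plus twice the violation. For the negative example it equals $-1$.

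At an iterate of FC all nonzero components of $p$ have violation zero. Therefore FC selects a variable of largest violation together with index 1, and it stops when no violation is positive. A step on this pair increases both variables without reaching $C$, so the test of Algorithm H2 succeeds.

Say that an iterate is at *stage $t$* if the $w$-variables in $W$ are exactly those with indices $J_0,\dots,J_t$. By the tie rule, the first iteration leads to stage 0. The rest of the proof has four parts.

(a) *The weights at a stage $t\le k$.* Let $\hat w=(w_{J_0},\dots,w_{J_t})$. Let $D_t$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $B_1,\dots,B_t$. Optimality on $W$ and Proposition 3(b) give, componentwise,

$$
\hat w=\max\{0,\ (1-n^{-2}z)e+D_t\hat w+O(X^{-4})\}.
$$

Thus $\|\hat w\|_\infty\le2$ and $z=O(k)$. It follows that every component of $\hat w$ is $1+O(1/n)$, and that

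$$
\hat w=(1-n^{-2}z)(I-D_t)^{-1}e+O(X^{-4}).
$$

Expand the inverse to first order. Since $k\max_iB_i^2=o(\theta)$ by (3), for $t\ge1$ we obtain

$$
\frac z{w_0}=t+1+2\sum_{i\le t}B_i-(t+1)B_1+o(\theta).
$$

For $t=0$ the ratio is 1.

In particular $z/w_0=t+1+o(1)$. In family $\mathcal B$, moreover, $z/(2\theta w_0)$ is within $o(1)$ of an integer in $[0,2^{2k+11\lambda})$ that is congruent to $u_1+\dots+u_t$ modulo $2^k$. So in both families, for $t<k$, the exact network with inputs $w_0,z$ has output $w_0d_{t+1}$.

Every $w$-variable outside $W$ has violation $1+o(1)$, except that $w_{J_{k+1}}$ has violation $2+o(1)$ at stage $k$. Hence FC does not stop at these stages. At stage $k$ the only $w$-variable it can select is $w_{J_{k+1}}$.

(b) *The units when a $w$-variable is selected at a stage $t<k$.* All violations are then at most 2. So $\partial F/\partial v_i\ge-2\eta$ for all $i$, and this derivative vanishes if $v_i>0$. Dividing by $\omega^{h(i)}$ and using Proposition 3(b), we get

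$$
v_i=\max\{0,\ell_i+\xi_i\},\qquad \|\xi\|_\infty\le\Lambda\omega\|\rho\|_\infty+O(\omega).
$$

Let $\hat v$ be the exact values of the units for the inputs $w_0,z$. Induction on the layers gives $\|\hat v\|_\infty\le Xz$ and $\|v-\hat v\|_\infty\le X\|\xi\|_\infty$. Hence $\|\rho\|_\infty\le2\Lambda X(z+\|\xi\|_\infty)$.

Substituting, and using $2\Lambda^2\le X$, yields $\|\xi\|_\infty=O(X^{-7})$. By part (a),

$$
\|v^+-v^--d_{t+1}\|_\infty=O(1/n). \tag{6}
$$

(c) *The variable selected in (b).* The forms $\ell_i$ depend on $w_1,\dots,w_n$ only through $z$. So the terms of $F$ other than $q_2$ contribute the same amount to the violation of every $w$-variable outside $W$.

For $(j,b)\in L_{t+1}$, by (6), the contribution of $q_2$ is

$$
B_{t+1}w_{J_t}+\eta\,\big(b-a_j^Td_{t+1}+o(1)\big).
$$

Here $b-a_j^Td_{t+1}$ exceeds 3 for $j=J_{t+1}$ and is at most 0 for the rest of the list.

For any other $w_j$ outside $W$ the contribution is at most $B_t(1+O(1/n))+O(\eta k\lambda)$, where $B_0=0$. This is smaller, because $B_{t+1}-B_t\ge\theta2^\kappa$ while all error terms are $o(\theta2^\kappa)$. Hence FC selects $w_{J_{t+1}}$, and it eventually reaches stage $k+1$.

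(d) *Stage $k+1$.* Let $w^\circ$ have components $J_k$ and $J_{k+1}$ equal to $\frac23n^2$, and all others zero. At $w^\circ$ the gradient of $F_0=\frac12q_0-z$ is $0$ in these two components and $\frac13$ elsewhere. So $w^\circ$ minimizes $F_0$ over $w\ge0$.

The current $w$ minimizes $F_0+\xi^Tw$ on a face containing $w^\circ$, where $\xi$ is now the $w$-gradient of $F-F_0$ at the iterate. By (3) and Proposition 3, $\|\xi\|_\infty=O(l^{-7})$. Adding the two variational inequalities gives

$$
q_0(w-w^\circ)\le\|\xi\|_\infty\|w-w^\circ\|_1,
$$

and then (4) gives $\|w-w^\circ\|_1=o(1)$.

All $w$-variables outside $W$ therefore have violation $-\frac13+o(1)$, and none of them is ever added. So FC stops with $|W|\le1+r+(k+2)\le s$. At the solution, $f^*=-\gamma^Tp=-\frac43n^2+o(1)$.

Finally, $f(\alpha)\le f^*/2$ implies $\gamma^Tp\ge-F(p)\ge n^2/4$. By Proposition 3(a), the components of $w'$ are $O(n)$ and their sum is $O(n^{3/2})$. Hence one of the other two components is $\Omega(n^2)$. ∎

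The lower bound rests on two probabilistic facts. We write $\mathrm{TV}$ for total variation distance, $\mathcal L$ for a law, and $H$ and $I$ for entropy and mutual information in nats. The first fact is the cut-and-paste property [2].

**Proposition 5.** *Two parties hold independent inputs, whose laws depend on parameters $a$ and $b$ respectively. They run a deterministic protocol in which the second party has finitely many possible message sequences. If $\mu(a,b)$ is the law of the transcript, then*

$$
\mathrm{TV}\big(\mu(a,b),\mu(a',b')\big)\le\sqrt{2\,\mathrm{TV}\big(\mu(a,b'),\mu(a',b)\big)}.
$$

**Proof.** A transcript occurs exactly when each input is consistent with it. So the four laws have densities of product form $\varphi_a\varphi'_b$ with respect to a common measure. Both pairs of laws then have the same affinity $\tau=\int\sqrt{\varphi_a\varphi_{a'}\varphi'_b\varphi'_{b'}}$. The claim follows from $1-\tau\le\mathrm{TV}\le\sqrt{2(1-\tau)}$. ∎

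The second fact says that a short message and a few columns reveal little about the products $a_j^Td$. Let $A_P$ denote the columns of $A$ with indices in $P$.

**Proposition 6.** *Let $A$ be a standard Gaussian matrix with $k$ columns and at most $n$ rows, where $n\ge k$, and let $0<\delta\le1$. Let $Y$ be a finitely valued random variable, arbitrarily correlated with $A$, that determines a set $P\subseteq\{1,\dots,k\}$ and vectors $d^1,\dots,d^G\in\{-1,1\}^k$. Suppose that $|P|+G\le\delta k$, that each $d^g$ is uniform, and that $I(d^g;P,d^1,\dots,d^{g-1})\le\delta k$ for each $g$. Then*

$$
\frac1{nG}\sum_{g,j}\mathbb E\,\mathrm{TV}\big(\mathcal L(a_j^Td^g\mid Y,A_P),\ \mathcal N(0,k)\big)
=O\Big(\sqrt{\frac{H(Y)}{nG}}+\sqrt\delta\Big).
$$

**Proof.** Apply Gram–Schmidt to the coordinate vectors in $P$, followed by $d^1,\dots,d^G$. This gives unit vectors $o_1,\dots,o_G$; in case of linear dependence, choose the next one by a fixed rule. Write

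$$
d^g/\sqrt k=\psi_g+\sigma_go_g,\qquad \sigma_g=\sqrt{1-\|\psi_g\|^2},
$$

where $\psi_g$ is the projection on the span $E_g$ of the preceding vectors.

We first bound $\psi_g$. Let $E$ be a fixed subspace, $\xi$ a standard Gaussian vector in $E$, and $d$ a uniform sign vector. Then

$$
\mathbb E\exp(\|\mathrm{proj}_Ed\|^2/4)=\mathbb E\exp(\xi^Td/\sqrt2)\le\mathbb E\exp(\|\xi\|^2/4)=2^{\dim E/2}.
$$

The space $E_g$ is determined by $P,d^1,\dots,d^{g-1}$. The variational formula for relative entropy therefore gives $\frac k4\mathbb E\|\psi_g\|^2\le\delta k+\frac{\delta k}2\ln2$. Thus $\mathbb E\|\psi_g\|^2\le6\delta$.

Let $\mathcal F_g$ be generated by $Y,A_P,Ao_1,\dots,Ao_{g-1}$. The mean relative entropy of $\mathcal L(A\mid Y)$ from the standard Gaussian law is $I(A;Y)\le H(Y)$. Rotation invariance, the chain rule, and superadditivity with respect to a product law give

$$
\sum_{g,j}\mathbb E\,\mathrm{KL}\big(\mathcal L(a_j^To_g\mid\mathcal F_g)\,\big\|\,\mathcal N(0,1)\big)\le H(Y). \tag{7}
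$$

Both $a_j^T\psi_g$ and $\sigma_g$ are $\mathcal F_g$-measurable. Also $\mathrm{TV}(\mathcal N(x,\sigma^2),\mathcal N(0,1))\le|x|+1-\sigma$ for $0\le\sigma\le1$. Hence

$$
\mathrm{TV}\big(\mathcal L(a_j^Td^g\mid\mathcal F_g),\mathcal N(0,k)\big)\le
\mathrm{TV}\big(\mathcal L(a_j^To_g\mid\mathcal F_g),\mathcal N(0,1)\big)+|a_j^T\psi_g|+\|\psi_g\|^2 .
$$

Take expectations, sum, and divide by $nG$. The first term contributes $O(\sqrt{H(Y)/(nG)})$, by (7) and Pinsker's inequality. The second contributes $O(\sqrt\delta)$, because $\sum_j|a_j^T\psi_g|\le\sqrt n\,\|A\|_2\|\psi_g\|$ and $\mathbb E\|A\|_2^2=O(n)$. The third contributes $O(\delta)$.

By convexity, conditioning only on $(Y,A_P)$ cannot increase the expected distance. ∎

Now fix a deterministic $(m,M)$-algorithm that makes at most $s^2+1$ requests. We let it know the network, and we name each request after the corresponding variable.

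Its *delayed run* is defined for every outcome of the construction, inside or outside $\mathcal G$. Initially the *target* is $J_0$ and no list is released. When the target $J_t$ is requested and $t<k$, the list $L_{t+1}$ is released and $J_{t+1}$ becomes the target. Each request is answered, after this update, as if the unreleased lists were absent from $q_2$ and the last term were absent from $q_0$. The run ends when the algorithm stops or the target $J_k$ is requested.

For a small constant $\varepsilon>0$ set

$$
G=\Big\lceil\frac{M+n}{\varepsilon n}\Big\rceil\ \text{ for }\mathcal A,\qquad G=2\ \text{ for }\mathcal B.
$$

A *window* consists of the stages $t_0+1,\dots,t_0+G$, where $1\le t_0\le k-G$. It is *fast* if the targets $J_{t_0}$ and $J_{t_0+G}$ are both requested, fewer than $\varepsilon k$ requests apart.

**Proposition 7.** *There is an absolute constant $\varepsilon\in(0,\frac14)$ such that, if $m\le\varepsilon k$, $M\le\varepsilon^2kn/2$ and $s$ is large, each window is fast with probability at most $1/10$.*

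**Proof.** The hypotheses give $G\le\varepsilon k$. We show that the algorithm would not notice a second entry that looks like the key, and conclude by symmetry. The proof has four parts.

(a) *A protocol.* For each stage $t$ of the window, generate $U_t$ in two steps. First draw $V_t$, containing each index independently with probability $2n^{-3/4}$. Then keep each element of $V_t$ independently with probability $\frac12$.

Let $N$ be the union of the keys, the sets $U_1,\dots,U_{t_0}$ and the sets $V_t$. Let $\Gamma$ record these keys and sets, together with the rows $a_j$ for $j\in N$. Let $\mathbf d$ record all directions and offsets. Given $(\Gamma,\mathbf d)$, the other rows of $A$ are standard Gaussian and independent of the sets $U_t$ of the window.

Define a transcript $\Pi$ with three components:

1. The state just before the target $J_{t_0}$ is requested: the string, the request count, the cached indices, and the target that was current when each cached column was obtained.
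2. The indices of the next $\lceil\varepsilon k\rceil$ requests, cut off if the algorithm stops or the target $J_{t_0+G}$ is requested.
3. For each index in components 1 and 2, the row $\bar a_j$ if it names a variable $w_j$ with $j\ge1$, and the corresponding exact column of $A$ if it names an output unit.

If the target $J_{t_0}$ is never requested, $\Pi$ is empty.

Given $(\Gamma,\mathbf d)$, this is the transcript of a two-party protocol. The first party holds $A$ and sends components 1 and 3. The second holds the lists of the window. It can rebuild every cached or requested column from the messages, so it can continue the run and send component 2.

We can write $\Pi=(Y_0,A_P)$, where $|P|\le3\varepsilon k$ and $Y_0$ determines $P$. The variable $Y_0$ consists of the $M$-bit string and $O(k^2\lambda)=o(n)$ further bits. Counting subsets shows that, under any conditioning, $H(P)\le\delta k$ for some $\delta=O(\varepsilon\ln(1/\varepsilon))$ with $\delta\ge4\varepsilon$.

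Choose a test row $j$ uniformly from $\{1,\dots,n\}$, independently of everything else. For $\mathcal A$ choose a test stage $t$ independently and uniformly in the window. For $\mathcal B$ take $t=t_0+2$. Put $\beta=a_j^Td_t$.

Let $\chi$ consist of $j,t,\mathbf d$ and the version of $\Gamma$ formed with $V_t\setminus\{j\}$ in place of $V_t$. We discard the event, of probability $o(1)$, that this version still records the row $a_j$. Given $\chi$, the variable $\beta$ has law $\mathcal N(0,k)$.

Let $\mu(a,b)$ be the law of $\Pi$ given $\chi$ and $\beta=a$, when the entry of $L_t$ for row $j$ is set to $(j,\lfloor b\rfloor)$. Write $b=\emptyset$ when there is no such entry. Let $\bar\mu$ be the average of $\mu(\beta,\emptyset)$ over $\beta$. Proposition 5 applies to the laws $\mu(a,b)$.

(b) *An ordinary entry is not noticed.* We claim that

$$
\mathbb E\,\mathrm{TV}\big(\mu(\beta,\beta),\mu(\beta,\emptyset)\big)=o(1). \tag{8}
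$$

Fix $t$ and condition on $(\Gamma,\mathbf d)$. Then $U_t$ is independent of $A$, and $\Pi$ is determined by $A$ and component 2. Therefore $I(U_t;\Pi)\le I(U_t;\Pi\mid A)\le k\lambda$.

For $i\in V_t$, let $\Delta_i$ be the distance between the laws of $\Pi$ given $i\in U_t$ and given $i\notin U_t$. The memberships are independent fair bits, so superadditivity and Pinsker's inequality give $\sum_{i\in V_t}\Delta_i^2\le2k\lambda$. Hence

$$
\mathbb E[\Delta_j^2\mid j\in V_t]\le k\lambda\,n^{-1/4}=o(1).
$$

The event $j\in V_t$ is independent of $(\chi,a_j)$. Averaging over $a_j$ given $\beta$ proves (8), by convexity.

(c) *The product of an unlisted row is not known.* We claim that

$$
\mathbb E\,\mathrm{TV}\big(\mu(\beta,\emptyset),\bar\mu\big)=O(\sqrt\delta)+o(1). \tag{9}
$$

The left side is the mean distance between the joint law of $(\beta,\Pi)$ and the product of its marginals, given $\chi$ and $j\notin V_t$. Up to $o(1)$, it therefore equals

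$$
\frac1n\,\mathbb E\sum_{i\notin N}\mathrm{TV}\big(\mathcal L(a_i^Td_t\mid\Pi,\Gamma,\mathbf d,t),\ \mathcal N(0,k)\big). \tag{10}
$$

We bound (10) by applying Proposition 6 to the rows outside $N$.

For $\mathcal A$, condition on $\Gamma$ and the directions outside the window. Let $d^1,\dots,d^G$ be the directions of the window, and let $Y=(Y_0,d^1,\dots,d^G)$. These directions are independent and uniform, so $I(d^g;P,d^1,\dots,d^{g-1})\le H(P)$. Moreover $H(Y)\le M+o(n)\le\varepsilon nG$. This gives (9).

For $\mathcal B$, condition on $\Gamma$ and all offsets except $u_{t_0+1}$. Then $d_t$ is uniform, determines $\mathbf d$, and is independent of $A$. Component 1 is a function of $A$ alone, because $u_{t_0+1}$ first affects the run when $L_{t_0+1}$ is released.

Given $(A,P)$, draw $G'=\lfloor\varepsilon k\rfloor$ conditionally independent copies $(d^g,Y_0^g)$ of $(d_t,Y_0)$, and let $Y$ consist of all of them. The copies share $P$ and the $M$-bit string, so

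$$
H(Y)\le M+G'\cdot o(n)\le\varepsilon nG'.
$$

By conditional independence,

$$
I(d^g;P,d^1,\dots,d^{g-1})\le I(d^g;A,P)=I(d_t;P\mid A)\le H(P).
$$

So Proposition 6 applies with $G'$ vectors. Each triple $(A,d^g,Y_0^g)$ has the law of $(A,d_t,Y_0)$. Conditioning on one copy instead of all of them cannot increase the expected distance. This proves (9) for $\mathcal B$.

(d) *A second key.* The laws of $\beta$ and $\beta+4$ are at distance $O(k^{-1/2})$, so (8) and (9) also hold with $\beta+4$ in place of $\beta$. By the triangle inequality,

$$
\mathbb E\,\mathrm{TV}\big(\mu(\beta,\emptyset),\mu(\beta+4,\beta+4)\big)=O(\sqrt\delta)+o(1).
$$

Proposition 5 turns this into a bound on the distance between $\mu(\beta,\beta+4)$ and $\mu(\beta+4,\emptyset)$. Using (9) once more, we obtain

$$
\mathbb E\,\mathrm{TV}\big(\mu(\beta,\beta+4),\bar\mu\big)=O(\delta^{1/4})+o(1). \tag{11}
$$

Consider the modified experiment in which the entry $(j,\lfloor a_j^Td_t+4\rfloor)$ is added to $L_t$. By (11), the laws of $(\chi,\Pi)$ in the original and modified experiments are at distance $O(\delta^{1/4})+o(1)$.

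Among the requests of $\Pi$ that follow the release of $L_t$, look at the first one that belongs to $\{J_t,j\}$. Let $\mathcal E_1$ be the event that it exists and equals $J_t$, and $\mathcal E_2$ the event that it exists and equals $j$. Both events are determined by $(\chi,\Pi)$.

In the original experiment $j$ is independent of the run, so

$$
\Pr(\mathcal E_2)=O(k/n),\qquad \Pr(\mathcal E_1)\ge\Pr(\text{fast})-O(k/n).
$$

In the modified experiment, exchanging $j$ and $J_t$ preserves the distribution. It also leaves the run unchanged until one of them is requested after the release. So $\mathcal E_1$ and $\mathcal E_2$ have the same probability there.

It follows that $\Pr(\text{fast})=O(\delta^{1/4})+o(1)$, which is at most $1/10$ for small $\varepsilon$ and large $s$. ∎

We can now prove the main result.

**Theorem 1.** *There are absolute constants $c>0$ and $s_0$ with the following property. Let $s\ge s_0$ and $s^5\le l\le2^{\sqrt s}$. Algorithm FC solves every problem of $\mathcal A$ and $\mathcal B$ exactly, computing at most $s$ columns.*

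*Let $m\le cs$ and $M\le csl$. Suppose that a randomized $(m,M)$-algorithm makes at most $T$ requests and, on each problem of one of the families, returns with probability at least $1/3$ a feasible $\alpha$ with $f(\alpha)\le f^*/2$. Then:*

*(a) for $\mathcal A$, whose entries have $O(\log l)$ bits, $\ T\ge c\,s^2\,l/(M+l)$;*

*(b) for $\mathcal B$, whose entries have $O(s^3)$ bits, $\ T\ge c\,s^2$.*

**Proof.** The statement on FC is Proposition 4. Take $c$ small enough for Proposition 7 to apply. We may assume $T\le s^2$.

By averaging, fix the seed so that the algorithm succeeds on the random problem with probability at least $\frac13-o(1)$. Append one request, for the largest $w$-component of the output. By Proposition 4, a successful run then requests $J_k$ or $J_{k+1}$.

Call a request of the delayed run *premature* if it names $J_{k+1}$ or an index of an unreleased list. Given the run so far, $J_{k+1}$ and the pairs $(U_t,J_t)$ of the unreleased lists still have their original distribution. The probability that some request is premature is therefore $O(s^2kn^{-3/4})=o(1)$.

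On $\mathcal G$, the true and delayed runs make the same requests up to and including the first one that is premature or names the target $J_k$. Hence the delayed run requests the target $J_k$ with probability at least $\frac13-o(1)$.

Consider the windows with $t_0=G,2G,\dots$. Their number is $\nu=\lfloor k/G\rfloor-1\ge k/(2G)$. Suppose that $T+1\le\varepsilon k\nu/2$. Then at least half of the windows are fast in any run that requests the target $J_k$. By Proposition 7 and Markov's inequality this has probability at most $\frac15$, a contradiction.

Thus $T+1>\varepsilon k^2/(4G)$, and the right side is at least $k/4$. Since $G=O((M+l)/l)$ for $\mathcal A$ and $G=2$ for $\mathcal B$, both bounds follow after decreasing $c$. ∎

On $\mathcal B$ the bound is attained within the same model, and the memory threshold is determined up to a factor $O(\log l)$.

**Corollary 1.** *There is an absolute constant $c'$ such that, for $s$ and $l$ as in Theorem 1, the least number of requests with which a $(0,M)$-algorithm performs the task of that theorem on $\mathcal B$ is*

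$$
\Theta(s^2)\ \text{ if }\ c'l\log l\le M\le csl,\qquad\text{at most } s\ \text{ if }\ M\ge c'sl\log l.
$$

**Proof.** The network of $\mathcal B$ is fixed, so each column can be described by $O(l\lambda)$ bits. With $O(sl\lambda)$ bits one can store all the columns used by FC and run it.

With $O(l\lambda)$ bits, proceed as follows for $t=1,\dots,k$. The column of $J_{t-1}$ gives $L_t$ and $u_t$, and the earlier offsets give $d_t$. Request the $k$ columns of $v^+$ and accumulate $\bar a_j^Td_t$ for the indices in $L_t$. The key $J_t$ is the only one whose list value exceeds this product by more than 2.

At the end, the column of $J_k$ reveals $J_{k+1}$. Return the point corresponding to $(w^\circ,0)$, whose value is $f^*+o(1)$. This takes $O(s^2)$ requests, and Theorem 1(b) gives the matching lower bound. ∎

## 6 Conclusions

When the Hessian is accessed by whole columns, the saving that a hybrid decomposition method draws from its cache cannot in general be obtained with much less memory. A run that computes $s$ columns can always be reproduced, in exact arithmetic, with $O(s^2)$ columns and no cache. For $s^5\le l\le2^{\sqrt s}$ there are problems on which this order is necessary for every algorithm with $cs$ cached columns and $csl$ further bits.

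The result concerns the worst case. On the hard problems FC relies on small differences between violations, and hence on accurate solutions of its subproblems. The proof does not cover algorithms that compute parts of columns, as shrinking does, or that inspect the input vectors directly. It also leaves open the case in which $s$ is comparable to $l$, and whether the bound $\Omega(s^2)$ holds up to $csl$ bits of memory for entries of $O(\log l)$ bits.
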